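\documentclass[11pt]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}

\newcommand{\EE}{{\mathbb{E}}}

\title{Stable matching has no compact local 2SAT formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose one player holds a matching of $2n$ people and another holds preference lists that admit no stable matching. We prove that they need $\Omega((n/\log n)^{1/5})$ bits of deterministic communication to find a blocking pair. It follows that a transformation of stable matching to 2SAT needs $2^{\Omega(n^{1/6})}$ variables if it encodes matchings independently of the instance and each clause is justified by a bounded number of preference lists. With Horn clauses, $O(n^6)$ variables suffice. It also follows that a monotone circuit needs depth $n^{\Omega(1)}$ if it refutes the blocking constraints of every unsolvable instance and never refutes a satisfiable set of constraints. Such circuits of polynomial size exist. The communication and depth lower bounds hold as well for stable marriage with one prescribed couple.
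\end{abstract}

\section{Introduction}
\label{intro}
Let $n\ge 2$ and consider a set of $2n$ people. An instance $\psi$ of the stable matching problem, also called the roommates problem, gives each person a strict ranking of all the others. A {\em partial matching} is a set of disjoint pairs of people, and a {\em matching} is one that covers everybody. We call a set of two disjoint pairs a {\em quadruple}. It is {\em blocking} if it can be written as $\{ik,jl\}$, where $i$ prefers $j$ to $k$ and $j$ prefers $i$ to $l$. We then also say that $i$ and $j$ {\em block}. Let $B(\psi)$ be the set of blocking quadruples. A matching is {\em stable} if it contains no member of $B(\psi)$, and $\psi$ is {\em solvable} if it has a stable matching. Irving~\cite{Ir85} showed how to decide solvability in $O(n^2)$ time.

Gusfield~\cite{Gu88} and Feder~\cite{Fe92,Fe94} gave polynomial time transformations between this problem and 2SAT. Avis and Tiwary~\cite{AT17} found a compact linear program for 2SAT based on multicommodity flows. They could not carry it over to stable matchings, because the transformation to 2SAT does not run in $O(\log n)$ space. This raises the question of whether stable matching is really harder than 2SAT.

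The question is an old one in parallel complexity. The 2SAT problem is $NL$-complete and has circuits of depth $O(\log^2 n)$. Stable matching is complete for the comparator circuit class $CC$, which lies between $NL$ and $P$~\cite{MS92,Su94}, and is conjectured not to be in $NC$~\cite{MS92,CFL14}. Excluding all logarithmic space transformations to 2SAT would prove $NL\ne P$, and we do not do this. We answer the question unconditionally for local transformations and for monotone circuits.

A {\em 2SAT formulation} with $N$ variables and {\em locality} $\ell$ assigns a vector $x^M\in\{0,1\}^N$ to each matching $M$, and a 2SAT formula $\phi_\psi$ in these variables to each instance $\psi$, so that:
\begin{enumerate}[(a)]
\item if $\psi$ is unsolvable then $\phi_\psi$ is unsatisfiable, and
\item for each clause $C$ of $\phi_\psi$ there is a set $U$ of at most $\ell$ people such that $x^M$ satisfies $C$ whenever $M$ is stable for some instance having the same lists as $\psi$ on $U$.
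\end{enumerate}
Condition (b) says that each clause can safely be written down after reading $\ell$ lists. It implies that every stable matching of $\psi$ gives a satisfying assignment of $\phi_\psi$. Neither map has to be efficiently computable. As in the usual model of LP formulations~\cite{CLRS16}, the encoding of solutions is arbitrary but does not depend on the instance. We prove that
\[
\log N+\ell\log n~=~\Omega(n^{1/6}).
\]

A {\em refuter} is a circuit of AND and OR gates of fan-in two, with one input bit for each quadruple. It must accept $B(\psi)$ for every unsolvable $\psi$. It must reject every set of quadruples, whether or not it comes from preference lists, such that some matching contains none of them. This is the standard way to view a constraint satisfaction problem as a monotone function~\cite{FV98,CO23}, and the corresponding circuits for 2SAT have depth $O(\log^2n)$. We prove that refuters of polynomial size exist, and that all refuters have depth $\Omega((n/\log n)^{1/5})$.

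Both lower bounds come from one theorem on the communication needed to find a blocking quadruple. Gonczarowski et al.~\cite{GNOR19} proved quadratic communication bounds for stable marriage when the preference lists are divided between the players. Those bounds measure how much of the input must be read, and do not apply when one player knows the whole instance. Closer to our results are the monotone depth bounds of Raz and Wigderson~\cite{RW92} for perfect matching and of Raz and McKenzie~\cite{RM99} for a form of Horn satisfiability. For perfect matching the monotone size is now known to be $2^{n^{\Omega(1)}}$~\cite{CGRSS25}. In those problems the constraints can be chosen freely. Here they must all come from preference lists, which put constraints on every person. We know of no earlier polynomial depth bound for stable matching.

Section~\ref{main} gives the polynomial upper bound and then proves the communication theorem. Section~\ref{remarks} derives the results on 2SAT and on circuits, and lists some open problems. Logarithms are to base two.

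\section{Stable matchings}
\label{main}
We first show that local information does suffice if we are not confined to 2SAT. Take a variable $z_S$ for each partial matching $S$ with at most three pairs, and define the polytope $H_n$ by
\[
\begin{array}{rcll}
z_\emptyset&=&1,&\\[2pt]
0~\le~z_T&\le&z_S,&\quad S\subseteq T,\\[2pt]
z_S&\le&\sum_j z_{S\cup\{ij\}},&\quad |S|\le2,~i\mbox{ not covered by }S,
\end{array}
\]
where the sum is over the people $j\ne i$ not covered by $S$. There are $O(n^6)$ variables and inequalities.

Teo and Sethuraman~\cite{TS98} characterized solvability by a linear system that depends on the instance. The polytope $H_n$ depends only on $n$. The following proof combines two known ideas: the relation between arc consistency and proposal algorithms~\cite{GIMPS01,Pr14}, and the lattice of stable marriages in a doubled instance.

\begin{pro}
\label{horn}
An instance $\psi$ is solvable if and only if $\min\{\sum_{q\in B(\psi)}z_q : z\in H_n\}=0$.
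\end{pro}
\begin{proof}
If $M$ is stable, set $z_S=1$ for $S\subseteq M$ and $z_S=0$ otherwise. This point lies in $H_n$ and has value zero.

Conversely let $z\in H_n$ have value zero, and call $S$ {\em live} if $z_S>0$. Subsets of live sets are live, and no blocking quadruple is live. A live set with at most two pairs is contained in a live set covering any given person.

Fix a person $u$ and a live set $\{e\}$ covering $u$. Let $E$ be the set of pairs $f$, including $e$, for which $\{e,f\}$ is live. For each $f\in E$ and each person $i$, extending $\{e,f\}$ gives a pair $g\in E$ containing $i$ such that $\{f,g\}$ is live. Let $\sigma(i)$ be the partner in $E$ that $i$ likes best. We claim that
\begin{equation}
\label{first}
\mbox{if $jl\in E$ and $j$ prefers $i$ to $l$, then $i$ prefers $\sigma(i)$ to $j$.}
\end{equation}
Indeed there is a pair $ik\in E$ with $\{ik,jl\}$ live. This quadruple is not blocking, so $i$ prefers $k$ to $j$.

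By (\ref{first}), if $\sigma(i)=j$ then $i$ is the partner in $E$ that $j$ likes least. So $\sigma$ is a permutation, and it has no fixed points. Form a marriage instance with a male and a female copy of each person, each ranking his or her own copy last. Taking $l=\sigma^{-1}(j)$ in (\ref{first}) shows that $\sigma$ is a stable marriage. Since $e$ is the only pair of $E$ containing $u$, we have $\sigma(u)=\sigma^{-1}(u)$.

Let $\mathcal L$ be the set of stable marriages without fixed points. Write $\pi\le\tau$ if every $i$ likes $\tau(i)$ at least as much as $\pi(i)$. Stable marriages are closed under giving each man the better, or the worse, of his partners in two of them, and the men and women order stable marriages in opposite ways~\cite[Section 1.3]{GI89}. Hence $\mathcal L$ is a distributive lattice with pointwise operations. By the symmetry of the doubled instance, inversion maps $\mathcal L$ to itself and reverses its order.

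Choose $\tau\in\mathcal L$ minimal subject to $\tau^{-1}\le\tau$. Such elements exist, for example $\sigma\vee\sigma^{-1}$. Suppose $\tau(u)\ne\tau^{-1}(u)$ for some $u$, and construct $\sigma$ for this $u$. After replacing $\sigma$ by $\sigma\vee\sigma^{-1}$ we have $\sigma^{-1}\le\sigma$ and still $\sigma(u)=\sigma^{-1}(u)$. Put $\pi=(\sigma\wedge\tau)\vee\tau^{-1}$. Then
\[
\pi^{-1}~=~(\sigma^{-1}\vee\tau^{-1})\wedge\tau~=~(\sigma^{-1}\wedge\tau)\vee\tau^{-1}.
\]
Thus $\pi^{-1}\le\pi\le\tau$. Also $\pi(u)=\pi^{-1}(u)$, so $\pi\ne\tau$, contrary to minimality. Therefore $\tau=\tau^{-1}$, and its cycles form a stable matching of $\psi$.
\end{proof}

We turn to the lower bound. In the {\em blocking game} Alice has a matching $M$ and Bob has an unsolvable instance $\psi$. They exchange bits according to a deterministic protocol, and the transcript must determine a quadruple of $B(\psi)$ contained in $M$.

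In the {\em marriage game} there are $n$ men and $n$ women, each ranking the opposite sex. Both sides are numbered $0,\ldots,m$, where $m=n-1$. We call the pair formed by man $i$ and woman $j$ the {\em cell} $(i,j)$. Alice has a matching of men to women that contains $e_0=(0,0)$. Bob has an instance in which no stable matching contains $e_0$. The goal is the same. We first treat this game.

Fix an integer $k\ge2$ and a number $D\ge\log m$, with $m\ge2$, and assume that
\begin{equation}
\label{small}
k^4D+k^2D^2~\le~10^{-6}m.
\end{equation}
Put $p=1/(200k^2)$ and $\rho=p/k$. A {\em labelling} $y$ gives each cell an integer label or leaves it blank. Let $\mu$ be the distribution in which the cells are independent and are labelled as follows.
\begin{itemize}
\item For $i,j\ge1$ the label $y_{ij}$ is $0$ with probability $p$, and takes each of the values $\pm2,\ldots,\pm(k+1)$ with probability $\rho$.
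\item For $j\ge1$ the label $y_{0j}$ is $-1$ with probability $p$. For $i\ge1$ the label $y_{i0}$ is $1$ with probability $p$.
\end{itemize}
In all remaining cases the cell is blank. In particular $e_0$ is always blank, and every cell is labelled with probability at most $3p$.

A labelling defines a marriage instance. Men prefer larger labels and women prefer smaller labels. Everybody ranks blank cells last, and ties are broken by index.

\begin{lem}
\label{unsolv}
With probability at least $1/2$ under $\mu$, no stable matching contains $e_0$.
\end{lem}
\begin{proof}
Let $r=\lceil pm/2\rceil$. From (\ref{small}) we get $p^2m\ge6\ln m$, so $pr\ge3\ln m$. By the Chernoff bound, row $0$ and column $0$ each have at least $r$ labelled cells, except with probability $2e^{-pm/8}\le1/4$. The probability that some $r\times r$ submatrix avoiding this row and column contains no label $0$ is at most $m^{2r}e^{-pr^2}\le m^{-r}\le1/4$.

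Suppose neither exception occurs, and let $M$ be a stable matching containing $e_0$. Man $0$ prefers every woman $j$ with $y_{0j}=-1$ to his partner. Each such woman must therefore be matched in a cell with a negative label. So at least $r$ men are matched in cells with negative labels. In the same way, using woman $0$, at least $r$ women are matched in cells with positive labels. One of these men and one of these women share a cell labelled $0$. They block, a contradiction.
\end{proof}

Although these instances have no solution, small partial solutions are easy to extend. Until the end of the analysis of the marriage game, $F$, $I$ and $J$ denote partial matchings that use only cells $(i,j)$ with $i,j\ge1$. A labelling is {\em $t$-good} for $F$ if every cell of $F$ has a label in $[-t,t]$ and $F\cup\{e_0\}$ contains no blocking quadruple.

The idea of the next lemma is that a large set of labellings can tie only a few people to those already matched. We give each such person a partner so attractive that these ties are harmless. The partner is correspondingly unhappy, but has no ties and so has nobody to block with. The range of labels in use grows by one.

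We need the following form of Janson's inequality~\cite{Ja90}. Select the elements of a finite set independently with probability $\rho$. Given nonempty subsets $A$ with weights $c_A\ge0$, let $Z$ be the total weight of those whose elements are all selected. If $\EE Z=1$ then
\begin{equation}
\label{janson}
\Pr[Z<1/2]~\le~e^{-1/(8\Delta)},\qquad\mbox{where}\quad \Delta=\sum_{A\cap A'\ne\emptyset}c_Ac_{A'}\,\rho^{|A\cup A'|}.
\end{equation}
The sum is over ordered pairs, including $A=A'$. This weighted form follows from the usual one by repeating sets and passing to the limit. The inequality was used for monotone lower bounds by Rossman~\cite{Ro14}, and spread families were used in simulation arguments by Lovett et al.~\cite{LMMPZ22}.

\begin{lem}
\label{extend}
Let $1\le t\le k$ be an integer, and let $Y$ be a set of labellings that are $t$-good for $F$, with $\mu(Y)\ge2^{-D}$. Let $I$ be a random nonempty partial matching that shares no person with $F$. Suppose that $|F|+|I|\le k$ always holds, and that
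\[
\Pr[J\subseteq I]~\le~(16/m)^{|J|}\qquad\mbox{for every }J.
\]
Then some $y\in Y$ is $(t+1)$-good for $F\cup I$, for some possible value of $I$.
\end{lem}
\begin{proof}
A {\em pattern} $P$ assigns integer labels, each of positive probability, to a set of $|P|$ cells. We also write $P$ for the event that $y$ has these labels. Choose $P$ to maximize $2^{-|P|/k}\mu(Y\mid P)$, and put $\gamma=\mu(Y\mid P)$. Comparison with the empty pattern gives $1\ge\gamma\ge2^{|P|/k-D}$. Hence $|P|\le kD$ and $\gamma\ge2^{-D}$. By maximality, every pattern $Q$ on at most $k+1$ cells outside $P$ satisfies
\begin{equation}
\label{upper}
\mu(Y\mid P,Q)~\le~4\gamma.
\end{equation}

Call a person {\em marked} if he or she belongs to a cell of $P$. At most $(kD)^2$ cells join two marked people. The probability that $I$ contains one of them is at most $16k^2D^2/m\le1/2$. From now on we condition on $I$ containing none. Then $I$ has no cell of $P$, and $\Pr[J\subseteq I]\le(32/m)^{|J|}$ for every $J$.

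Give a cell the {\em target} $t+1$ if its man is marked, and $-(t+1)$ otherwise. Let $Q_I$ be the pattern that assigns each cell of $I$ its target. Under $Q_I$, every marked man covered by $I$ is matched with label $t+1$. Every marked woman covered by $I$ has an unmarked partner, and so is matched with label $-(t+1)$.

Given $P$, the cells that can occur in $I$ receive their targets independently with probability $\rho$. Define
\[
Z(y)~=~\EE_I\big[\rho^{-|I|}\,\mathbf 1[y\mbox{ satisfies }Q_I]\big].
\]
Its mean under $\mu(\cdot\mid P)$ is one. With $I'$ an independent copy of $I$, the quantity in (\ref{janson}) is
\begin{align*}
\Delta&=\EE\big[\rho^{-|I\cap I'|}\,\mathbf 1[I\cap I'\ne\emptyset]\big]
~\le~\EE_I\sum_{\emptyset\ne J\subseteq I}\Big(\frac{32}{\rho m}\Big)^{|J|}\\
&\le\Big(1+\frac{32}{\rho m}\Big)^k-1~\le~\frac{64k}{\rho m}~=~\frac{12800k^4}{m}~\le~\frac1{16D}.
\end{align*}
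Here we used (\ref{small}), which also gives $32k/(\rho m)\le1$. Therefore $\mu(Z<1/2\mid P)\le e^{-2D}\le\gamma/2$, and
\[
\EE_I\,\mu(Y\mid P,Q_I)~=~\EE_\mu[Z\,\mathbf 1_Y\mid P]~\ge~\gamma/4.
\]
Fix a value of $I$ with $\mu(Y\mid P,Q_I)\ge\gamma/4$, and let $G=F\cup I\cup\{e_0\}$.

Call a cell {\em stray} if both its people are covered by $G$, but the cell is in neither $G$ nor $P$. There are at most $(k+1)^2\le4k^2$ stray cells. Given $P$ and $Q_I$, the probability that $y\in Y$ and a particular stray cell is labelled is at most $3p\cdot4\gamma$. This follows by summing (\ref{upper}) over the possible labels of that cell, weighted by their probabilities. Since $48k^2p\gamma<\gamma/4$, there is a $y\in Y$ that satisfies $P$ and $Q_I$ and leaves all stray cells blank.

We check that this $y$ is $(t+1)$-good for $F\cup I$. The labels on $F\cup I$ are in the required range. Suppose man $i$ and woman $j$ lie in different pairs of $G$ and block. Since $y$ is $t$-good for $F$, at least one of them is covered by $I$. That person is matched in a labelled cell, so the cell $(i,j)$ must also be labelled. It is therefore a cell of $P$, and both people are marked.

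If man $i$ is covered by $I$, then he is matched with label $t+1$, and so $y_{ij}\ge t+1\ge2$. This excludes $j=0$. Woman $j$ is matched either in $F$ with label at most $t$, or in $I$ with label $-(t+1)$. In both cases she prefers her partner to $i$.

If man $i$ is not covered by $I$, then woman $j$ is, and so $y_{ij}\le-(t+1)\le-2$. This excludes $i=0$. Man $i$ is then matched in $F$ with label at least $-t$, and he prefers his partner to $j$. So $i$ and $j$ do not block.
\end{proof}

We now follow a path down a protocol, using the lemma to make harmless every pair that Alice reveals. The scheme is that of Raz and McKenzie~\cite{RM99}. The way we split Alice's set is the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{GPW20}, applied to matchings.

\begin{thm}
\label{game}
Suppose a deterministic protocol solves the blocking game or the marriage game on $2n$ people. Suppose that on every input Alice sends at most $a\ge1$ bits and Bob at most $b$ bits, and let $d=b+a\log n$. Then
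\[
a^4d+a^2d^2~=~\Omega(n).
\]
In particular both games need $\Omega((n/\log n)^{1/5})$ bits of communication.
\end{thm}
\begin{proof}
Consider first the marriage game. Set $k=2a$ and $D=b+2+3k\log m$. We assume (\ref{small}) and derive a contradiction, which gives the stated bound. We regard Bob's input as a labelling.

For a set $X$ of Alice's inputs, let $\nu_F(X)$ be the fraction of her inputs containing $F$ that lie in $X$. Say that $X$ is {\em dense over} $F$ if it is nonempty, all its members contain $F$, and
\[
\nu_{F\cup J}(X)~\le~2^{|J|}\,\nu_F(X)
\]
for every $J$ sharing no person with $F$. There are $(m-|F|)!$ inputs containing $F$. So for such $X$ and $J$, with $|F|+|J|\le m/2$, a uniformly random $M\in X$ satisfies
\begin{equation}
\label{spread}
\Pr[J\subseteq M]~\le~2^{|J|}\,\frac{(m-|F|-|J|)!}{(m-|F|)!}~\le~(4/m)^{|J|}.
\end{equation}
Note that $k+1\le m/2$ by (\ref{small}).

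At a node of the protocol where Alice has sent $\alpha$ bits and Bob has sent $\beta$ bits, we maintain a partial matching $F$ and sets $X$ and $Y$. All inputs in $X\times Y$ reach the node, and:
\begin{enumerate}[(i)]
\item $X$ is dense over $F$ and $\nu_F(X)\ge2^{|F|-2\alpha}$;
\item every $y\in Y$ is $(\alpha+1)$-good for $F$, and $\mu(Y)\ge2^{-1-\beta}m^{-3|F|}$.
\end{enumerate}
These conditions imply $|F|\le2\alpha\le k$ and $\mu(Y)\ge2^{1-D}$. At the root we take $F=\emptyset$, all of Alice's inputs, and the labellings given by Lemma~\ref{unsolv}. When Bob speaks we follow a bit that keeps at least half the measure of $Y$.

When Alice speaks we follow a bit sent by a set $R\subseteq X$ with $|R|\ge|X|/2$. We repeat the following step as long as $|R|\ge|X|/4$. Choose $I$, possibly empty and sharing no person with $F$, to maximize $2^{-|I|}\nu_{F\cup I}(R)$. Then remove from $R$ the part $X_I=\{M\in R: I\subseteq M\}$. By maximality $X_I$ is dense over $F\cup I$. Comparison with the empty set gives
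\[
\nu_{F\cup I}(X_I)~\ge~2^{|I|}\nu_F(X)/4~\ge~2^{|F|+|I|-2(\alpha+1)}.
\]
So every part satisfies (i) at the new node, and $|F|+|I|\le k$. If some part has $I=\emptyset$, we continue with that part and leave $F$ and $Y$ unchanged.

Otherwise choose $M$ uniformly from the union of the parts, and let $I$ be the index of its part. The union has at least $|X|/4$ members. By (\ref{spread}), every nonempty $J$ satisfies
\[
\Pr[J\subseteq I]~\le~4(4/m)^{|J|}~\le~(16/m)^{|J|}.
\]
Let $Y_I$ be the set of $y\in Y$ that are $(\alpha+2)$-good for $F\cup I$. Lemma~\ref{extend}, with $t=\alpha+1$, shows that the labellings of $Y$ lying in no $Y_I$ have measure less than $2^{-D}\le\mu(Y)/2$. Hence $\sum_I\mu(Y_I)\ge\mu(Y)/2$. There are at most $m^{2s}$ sets $I$ of size $s$, and $\sum_{s\ge1}m^{2s}m^{-3s}<1/2$. So some $I$ has $\mu(Y_I)\ge m^{-3|I|}\mu(Y)$. We continue with $F\cup I$, $X_I$ and $Y_I$, which satisfy (i) and (ii).

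Eventually we reach a leaf. Its quadruple $q$ is contained in every $M\in X$. By (\ref{spread}) the only pairs common to all members of $X$ are those of $F\cup\{e_0\}$. So $q\subseteq F\cup\{e_0\}$, and by (ii) it is not blocking for any labelling in the nonempty set $Y$. This is the required contradiction.

Next we reduce the marriage game to the blocking game with six more people. Given a marriage instance, add people $u_1,u_2,u_3$ whose lists begin
\[
u_1:~\mbox{man }0,\,u_2,\,u_3\qquad\quad u_2:~u_3,\,u_1\qquad\quad u_3:~u_1,\,u_2.
\]
Insert $u_1$ in the list of man $0$ just ahead of woman $0$. Add $v_1,v_2,v_3$ for woman $0$ in the same way. Complete every list by putting the missing people at the end. From a marriage $M$ containing $e_0$, form $M'$ by removing $e_0$, matching man $0$ to $u_1$ and woman $0$ to $v_1$, and adding $u_2u_3$ and $v_2v_3$.

In $M'$ both $u_1$ and $u_2$ have their first choices, and $u_3$ prefers only $u_1$ to his partner. The same holds for $v_1,v_2,v_3$, so no new person blocks. Each old person prefers to his or her partner exactly the same people as in $M$. Thus the same people block $M$ and $M'$, and a blocking quadruple of $M'$ determines one of $M$.

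It remains to see that the new instance is unsolvable. Consider a stable matching of it. If $u_1$ is not matched to man $0$, then some $u_i$ has a partner ranked below both other members of the triple. He blocks with $u_{i-1}$, where $u_0$ means $u_3$. So $u_1$ is matched to man $0$, and then $u_2$ must be matched to $u_3$. The same argument applies to the other triple. If two of the remaining men were matched together, then so would be two of the women, and one of these men would block with one of these women. So the matching is $M'$ for a marriage $M$ containing $e_0$. Then $M$ is stable, contrary to the promise on Bob's input.

Finally, for a protocol of total length $c\ge1$ we may take $a=b=c$. This gives $c^5\log n+c^4\log^2n=\Omega(n)$, and the last assertion follows.
\end{proof}

\section{Connections to 2SAT and open problems}
\label{remarks}

A player who holds an unsatisfiable 2SAT formula can find a clause falsified by an unknown assignment with very few questions. Together with Theorem~\ref{game} this limits all local formulations.

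\begin{thm}
\label{twosat}
Every 2SAT formulation of the stable matching problem on $2n$ people, with $N\ge2$ variables and locality $\ell\ge1$, satisfies $\log N+\ell\log n=\Omega(n^{1/6})$. In particular $N=2^{\Omega(n^{1/6})}$ if $\ell=o(n^{1/6}/\log n)$.
\end{thm}
\begin{proof}
We construct a protocol for the blocking game. By (a), Bob's formula $\phi_\psi$ is unsatisfiable. So its implication graph has paths from $x_i$ to $\bar x_i$ and from $\bar x_i$ to $x_i$, for some $i$~\cite{APT79}. Bob asks Alice for $x^M_i$. He now knows a path with at most $2N$ vertices that starts at a true literal and ends at a false one. By binary search he finds an arc from a true literal to a false one, and hence a clause $C$ falsified by $x^M$. This takes $O(\log N)$ questions. Each costs Bob $O(\log N)$ bits and Alice one bit.

Bob sends the set $U$ given by (b) for $C$, and Alice returns the partners of its members. Two people in $U$ must block. Otherwise, change the list of each person outside $U$ so that his or her partner in $M$ comes first. Then $M$ is stable for the changed instance, and (b) says that $x^M$ satisfies $C$, which is false. So Bob can announce a blocking quadruple.

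Let $h=\log N+\ell\log n$. In the notation of Theorem~\ref{game} this protocol has $a=O(h)$ and $d=O(h^2)$. Hence $h^6=\Omega(n)$.
\end{proof}

Formulations of locality two do exist. List all matchings as $M_1,\ldots,M_K$, and for $1\le t\le K+1$ let $x_t$ mean that the index of $M$ is at least $t$. Take the clauses $x_1$ and $\bar x_{K+1}$, and the clause $x_t\Rightarrow x_{t+1}$ for each unstable $M_t$. The last of these is justified by the lists of two people who block $M_t$. So the least number of variables at locality two is $2^{n^{\Theta(1)}}$.

For Horn formulas the situation is quite different. For each partial matching $S$ with at most three pairs, let $x_S$ mean that $S\not\subseteq M$. With the same ranges as in the definition of $H_n$, take the clauses
\begin{equation}
\label{clauses}
\bar x_\emptyset,\qquad x_S\Rightarrow x_T,\qquad \Big(\bigwedge_j x_{S\cup\{ij\}}\Big)\Rightarrow x_S,\qquad x_q\quad(q\in B(\psi)).
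\end{equation}
The first three kinds hold for every matching, and each clause of the last kind is justified by two lists. A satisfying assignment gives a point $z_S=1-x_S$ of $H_n$ with value zero. By Proposition~\ref{horn}, this is a Horn formulation with locality two and $O(n^6)$ variables.

Refuters for the marriage problem are defined as in the Introduction, with only the marriages containing $e_0$ counted as matchings.

\begin{thm}
\label{depth}
The stable matching problem on $2n$ people has refuters of size $n^{O(1)}$. Every refuter for it, or for the marriage problem with one prescribed couple, has depth $\Omega((n/\log n)^{1/5})$.
\end{thm}
\begin{proof}
Start with $x_q$ true for the quadruples in the input and all other variables false. Apply the implications in (\ref{clauses}) for as many rounds as there are variables, and output $x_\emptyset$. This is a monotone circuit of polynomial size. If a matching $M$ contains no input quadruple, then no $x_S$ with $S\subseteq M$ ever becomes true, so the circuit rejects. If the circuit rejects $B(\psi)$, then its final values satisfy (\ref{clauses}), so $\psi$ is solvable.

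For the lower bound we use the argument of Karchmer and Wigderson~\cite{KW90}. Bob evaluates the refuter on $B(\psi)$ and obtains $1$. Alice evaluates it on the set of all quadruples not contained in $M$ and obtains $0$. They walk from the output to an input, keeping Bob's value $1$ and Alice's value $0$. Bob chooses the next gate at an OR gate and Alice chooses at an AND gate. The input reached is a blocking quadruple contained in $M$. The number of bits sent is at most the depth, so Theorem~\ref{game} applies.
\end{proof}

Theorem~\ref{depth} also rules out a direct analogue of the flow formulation of~\cite{AT17}. There each clause opens some arcs of a fixed network, and unsatisfiability is a disjunction of conjunctions of statements that one terminal can reach another. Suppose a network with $N$ nodes and arcs, and a disjunction of at most $N$ such conjunctions, acted in this way as a refuter for stable matching, with quadruples in place of clauses. Repeated squaring of the adjacency matrix would give a refuter of depth $O(\log^2N+\log n)$. Hence $N=2^{n^{\Omega(1)}}$. The obstacle is specific to such path formulations, since Proposition~\ref{horn} gives an LP of polynomial size over a fixed polytope with a 0/1 objective function.

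Several questions remain. The blocking game can be solved with $O(n\log n)$ bits by sending the matching, and we do not know the correct exponent. Our proof says nothing about randomized protocols. It also relies on the two members of a pair having opposed interests, and we do not know whether the depth bound holds for uniformly random preference lists.

Finally, a refuter must be sound on sets of quadruples that do not come from preference lists. For this reason Theorem~\ref{depth} does not separate monotone comparator circuits from monotone circuits of polylogarithmic depth. Such a separation would be a further step towards the conjecture that $CC\not\subseteq NC$.

\end{document}
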